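# Beyond Sparse Connectivity: Sharp Identifiability for Hierarchical Selection Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical selection models describe abstract concepts as effects of their parts. Kong et al. (2025a) give component-wise identifiability when no concept's set of children is contained in another's. We determine how much of this requirement is needed. Call two concepts *twins* if they have the same children. Under regularity and variability conditions, **every** model on a graph is identifiable if and only if the graph has no twins, and **some** model is identifiable if and only if no two parentless concepts are twins. We also give an explicit condition that identifies twins. For analytic mechanisms with the original variability assumption, it suffices that each of $c$ twins has at least $c+2$ parents, so upper levels may be fully connected. Our theorem further admits binary text variables with many parents, uses only one edge count per level, and recovers the graph. It also yields nonlinear ICA from $n+3$ auxiliary values, where the standard condition needs $2n+1$. We use one observation per level, and prove that the original single-image hypotheses are contradictory at depth two or more.

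## 1 Introduction

A learned feature can be trusted as a concept only if no equally good model mixes it with other features. Kong et al. (2025a) study this problem for hierarchical selection models, in which parts such as wheels and frames are causes of wholes such as bicycles. Their main theorem identifies each concept up to an invertible scalar map under *Sparse Connectivity*: the children of one concept are never all children of a second concept.

This is a severe restriction. A wheel that belongs to both cars and bicycles already excludes a handlebar that belongs only to bicycles. In the example graph of that paper, only three of the twelve concepts meet the condition. Recent results in other observation models allow nested sets of children, but still need the sets to be distinct (Cao et al., 2026; Zheng et al., 2026).

We ask two questions. *Which graphs permit identification?* And *what can separate concepts that have exactly the same children?*

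A selection graph supplies two kinds of information about a level. Its children determine it up to a block-triangular change of coordinates. Its parents make its concepts conditionally independent. Kong et al. use only the first. Using both, we obtain the following.

- **A stronger identification theorem** (Theorem 4.3). It allows nested and equal sets of children, weakens the variability condition and the sparsity constraint, and recovers the graph and the number of concepts.
- **An exact classification of graphs** (Theorem 4.5) according to whether all, some, or none of their models are identifiable.
- **Fewer environments for nonlinear ICA** (Corollary 4.6). Our condition can be met with $n+3$ auxiliary values, and $n-1$ values never suffice.

With one latent level, our data are the same text–image pairs as in Kong et al. With more levels, their hypotheses cannot all hold (Proposition 3.1), so we allow each level its own observation.

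## 2 Related Work

**Hierarchical models.** Kong et al. (2023) identify nonlinear hierarchies up to blocks of variables. Kong et al. (2025b) assume that concepts are independent given the level *above*, which selection generally violates. Kong et al. (2025a) is our starting point.

**Identification from sparsity.** The no-containment criterion appears in Lachapelle et al. (2022, 2026) and Zheng et al. (2022), and recently in Baumgartner et al. (2026) and Li et al. (2026). Our edge-counting argument comes from this line of work, and our variability condition resembles the sparsity gap of Matthes et al. (2025). Zheng et al. (2026) relax the criterion for decoder Jacobians, but still require distinct supports.

The closest result is Theorem 4.1 of Cao et al. (2026). From factual and interventional observations of the same unit, it identifies independent noise variables with distinct, possibly nested, intervention signatures. It first makes the ambiguity triangular and then removes it by independence, a device also found in Brehmer et al. (2022) and Xi and Bloem-Reddy (2023). We treat nested sets in the same way, without interventional pairs. The treatment of equal sets and the resulting classification are, to our knowledge, new.

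**Nonlinear ICA.** Hyvärinen et al. (2019) identify $n$ conditionally independent sources under a rank condition that needs $2n+1$ auxiliary values. Khemakhem et al. (2020) need $nk+1$ values when both models are exponential families with $k$ statistics per source. We place no parametric restriction on either model. Our proof compares Hessians at critical points of log-density ratios, as Montagna (2025) does to recover causal graphs. Our counterexamples use measure-preserving maps (Hyvärinen and Pajunen, 1999) and an independence-preserving map of Croydon and Sasada (2020).

## 3 Hierarchical Selection Models and Their Observations

**Notations.** The text $\mathbf Z_0=\mathbf D$ has finitely many discrete components. The concepts on level $l\in[L]$ form $\mathbf Z_l\in\mathbb R^{n_l}$. Edges point from level $l$ to level $l-1$, and $E_l$ is their number. We write $\mathrm{Pa}(j)$ and $\mathrm{Ch}(i)$ for index sets of parents and children, and $\mathrm{Ch}(I)=\bigcup_{i\in I}\mathrm{Ch}(i)$. Every concept has at least one child.

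A *root* is a concept with no parents, so all of level $L$ consists of roots. A *twin class* is a maximal set of concepts with the same children, and distinct members of a class are *twins*. Smooth means $C^\infty$.

**Selection mechanisms.** The latent law factorizes along the graph:
$$
p(\mathbf z_0,\dots,\mathbf z_L)=\prod_{l=0}^{L}\prod_j \kappa_{l,j}\big(z_{l,j}\mid \mathbf z_{l+1,\mathrm{Pa}(j)}\big).\tag{1}
$$
We drop the level index and write $\kappa_j(u\mid\mathbf z)$, where $\mathbf z$ is the whole level below. Read from the top, (1) is the chain $\mathbf Z_l\sim\mathbb P(\mathbf Z_l\mid\mathbf Z_{l-1})$ of Kong et al. (2025a). Concepts that share a child are in general dependent given the level above.

**Why one observation per level?** We observe $(\mathbf D,\mathbf X_1,\dots,\mathbf X_L)$, where $\mathbf X_l$ is an unknown invertible mixture of $\mathbf Z_l$ and nuisance variables. Kong et al. take every $\mathbf X_l$ to be the same image $\mathbf X$. That choice fails beyond one level.

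**Proposition 3.1 (Limits of a Single Image).** *Let $L\ge2$.*

*(a) If $\mathbf Z_1,\dots,\mathbf Z_L,\mathbf X$ is a Markov chain and $\mathbf Z_1$ is a function of $\mathbf X$, then $(\mathbf Z_1,\mathbf Z_2)$ has no joint density.*

*(b) Suppose instead that $\mathbf X=g(\mathbf Z_1,\dots,\mathbf Z_L,\boldsymbol\epsilon)$ for a diffeomorphism $g$ and independent noise $\boldsymbol\epsilon$. Let (1) hold with smooth positive mechanisms, and let $n_2\ge2$. Then another model has the same graph, mechanisms and law of $(\mathbf D,\mathbf X)$, but its second level is not a component-wise function of $\mathbf Z_2$.*

By (a), their generating process, Informativeness and Smooth Density are incompatible when $L\ge2$. By (b), letting the image depend directly on every level does not repair the theorem.

Their induction needs an observation of level $l+1$ that still has a density given $\mathbf Z_l$. Separate observations provide this. They also mirror the experiments of that paper, which read each level from a different diffusion timestep.

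## 4 Identifiable Representations without Sparse Connectivity

**Definition 4.1 (Component-wise Identification).** Given a second model with concepts $\hat{\mathbf Z}$, a set of concepts is *identified* if, after relabeling the second model within levels, each member satisfies $\hat Z_{l,i}=\varphi_{l,i}(Z_{l,i})$ for a diffeomorphism $\varphi_{l,i}$ of $\mathbb R$.

Our conditions involve two quantities. The first looks upward. For a variable $j$ on level $l-1$ and $\mathbf z,\mathbf v\in\mathbb R^{n_l}$, put
$$
\ell_j(\mathbf z;u,u')=\log\frac{\kappa_j(u\mid\mathbf z)}{\kappa_j(u'\mid\mathbf z)},\qquad
R_{\mathbf z}(\mathbf v)=\{j:\ \mathbf v\cdot\nabla_{\mathbf z}\ell_j(\mathbf z;u,u')\ne0\text{ for some }u,u'\}.
$$
Thus $R_{\mathbf z}(\mathbf v)\subseteq\mathrm{Ch}(\operatorname{supp}\mathbf v)$ is the set of children that respond to a move in direction $\mathbf v$.

The second looks downward. For a concept $i$ and $u\in\mathbb R$, define a function of the value $\mathbf w$ of the level below:
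$$
\gamma_i(u):\ \mathbf w\mapsto\partial_u\log\frac{\kappa_i(u\mid\mathbf w)}{\kappa_i(u\mid\mathbf 0)}.
$$
Let $\gamma_i'(u)$ be its derivative in $u$. Both vanish for a root. A twin class is *separated* if its members can be numbered $1,\dots,c$ so that, for each $t=2,\dots,c$, a dense set of $\mathbf z\in\mathbb R^t$ satisfies
$$
\gamma_t'(z_t)\notin\operatorname{span}\{\gamma_1(z_1),\dots,\gamma_t(z_t),\gamma_s'(z_s)\}\quad\text{for every }s<t.\tag{2}
$$
A class with one member is always separated.

**Condition 4.2 (Identification Conditions).** For every $l\in[L]$:

i. **Informativeness.** $\mathbf X_l=g_l(\mathbf Y_l)$, where $\mathbf Y_l=(\mathbf Z_l,\boldsymbol\epsilon_l)$ has full support in $\mathbb R^{d_l}$, $g_l$ is a diffeomorphism onto the observation space, and $\mathbf Z_{l-1}\perp\boldsymbol\epsilon_l\mid\mathbf Z_l$.

ii. **Smooth Density.** The mechanisms in (1) are positive, and smooth in their continuous arguments.

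iii. **Weak Variability.** For $\mathbf z$ in a dense subset of $\mathbb R^{n_l}$, every $\mathbf v$, and every $i\in\operatorname{supp}\mathbf v$, we have $|R_{\mathbf z}(\mathbf v)|\ge|\mathrm{Ch}(i)|$, with equality only if $\mathrm{Ch}(\operatorname{supp}\mathbf v)=\mathrm{Ch}(i)$.

iv. **Twin Separation.** Every twin class is separated.

**Interpreting Condition 4.2.** Condition i lets the nuisance variables depend on the concepts. Condition ii makes the log-densities well defined.

Call $\kappa_j$ *fully variable* if the vectors $\nabla_{\mathbf z}\ell_j(\mathbf z;u,u')$ span $\mathbb R^{\mathrm{Pa}(j)}$ at every $\mathbf z$. By Bayes' rule, this is the Sufficient Variability of Kong et al. It gives $R_{\mathbf z}(\mathbf v)=\mathrm{Ch}(\operatorname{supp}\mathbf v)$, and hence Condition iii. Section 5 shows that iii is strictly weaker.

The common parents of all children of $i$ are the concepts $k$ with $\mathrm{Ch}(k)\supseteq\mathrm{Ch}(i)$. Sparse Connectivity therefore forbids every containment between sets of children. It makes all twin classes singletons, and so implies Condition iv.

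**Causal minimality.** A *competitor* of a model $\boldsymbol\theta$ is a model of the form (1) that satisfies Conditions i–ii, has the same observation spaces and the same law of $(\mathbf D,\mathbf X_1,\dots,\mathbf X_L)$, and obeys
$$
\hat E_l\le E_l\qquad\text{for all }l\in[L].\tag{3}
$$
We compare the two models through $\hat{\mathbf Y}_l=\hat g_l^{-1}(\mathbf X_l)$. Constraint (3) follows by summing the node-by-node constraints of Kong et al., and it presupposes no correspondence between nodes. We call $\boldsymbol\theta$ *identifiable* if every competitor has the same numbers of concepts and identifies all of them.

**Theorem 4.3 (Concept and Graph Identification).** *A model satisfying Condition 4.2 is identifiable, and every competitor has the same graph after relabeling.*

*More precisely, assume Conditions i–iii, and suppose that the twin classes on levels $1,\dots,l-1$ are separated. Then every competitor has $\hat n_l=n_l$, has the same edges out of level $l$ after relabeling, and identifies every separated class on level $l$.*

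**Proof sketch for Theorem 4.3.** Suppose that level $l-1$ is identified.

1. Counting responding children shows that (3) is an equality. This fixes the edges and makes the change of coordinates block triangular, with one block per twin class.
2. Given $\mathbf X_{l+1}$, each diagonal block sends product laws to product laws. By (2), suitable combinations of log-density ratios have a critical point at a prescribed location. Their Hessians are diagonal in both coordinate systems, which isolates one twin at a time.
3. Only finitely many coordinatewise maps send one product law to another. A block therefore cannot vary with the other coordinates.

Under Sparse Connectivity, step 1 already finishes the proof, so in that case the roots may be dependent in both models.

Twin Separation can be checked one concept at a time. Define the *order* of concept $i$ as the minimum, over nonempty open intervals $J$, of the dimension of the span of the functions $u\mapsto\gamma_i(u)(\mathbf w)$ on $J$. The order is at most $r$ exactly when the mechanism is, on some interval, an exponential family with $r$ statistics. This is a local version of the order used by Hyvärinen et al. (2019).

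**Proposition 4.4 (Criteria for Twin Separation).** *A class numbered $1,\dots,c$ is separated if member $t$ has order at least $t+2$ for every $t\ge2$. A fully variable mechanism that is real analytic in $u$ has order at least its number of parents.*

For such mechanisms, having many parents helps. If every concept on each level $l<L$ has at least $n_l+2$ parents, the only remaining graphical requirement is that level $L$ has no twins. The next theorem shows that this requirement cannot be removed.

**Theorem 4.5 (Classification of Graphs).** *Fix a graph and consider the models on it that satisfy Conditions i–iii. Such models exist, and:*

*(a) all of them are identifiable if and only if the graph has no twins;*

*(b) at least one is identifiable if and only if no two roots are twins.*

*The same holds among models with fully variable mechanisms.*

**Implications for nonlinear ICA.** Let $\mathbf X=g(\mathbf Z)$, with $g$ a diffeomorphism on $\mathbb R^n$ and $n\ge2$. Suppose the $Z_i$ are independent, with smooth positive densities, given an observed $e\in\{0,\dots,K-1\}$. Define $\gamma_i$ with $e$ in place of $\mathbf w$.

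**Corollary 4.6 (Number of Environments).** *If the $n$ sources are separated in the sense of (2), they are identified among all models of this form with the same law of $(e,\mathbf X)$. For $K=n+3$, this holds for Gaussian sources with Lebesgue-almost every choice of means and variances. For $K\le n-1$, no model is identifiable.*

The condition of Hyvärinen et al. (2019) asks all $2n$ functions $\gamma_i(z_i),\gamma_i'(z_i)$ to be linearly independent. It implies (2) and forces $K\ge2n+1$.

## 5 Examples

**The graph of Kong et al.** In Figure 2 of Kong et al. (2025a), Sparse Connectivity holds only at $Z_{1,1}$, $Z_{3,5}$ and $Z_{3,6}$. The only twins are $\{Z_{2,2},Z_{2,3}\}$ and $\{Z_{3,1},Z_{3,2}\}$. Take analytic, fully variable mechanisms. Since $Z_{2,2}$ has four parents, the first pair is separated, and Theorem 4.3 recovers the whole graph and ten of the twelve concepts. The other two are twin roots, and the proof of Theorem 4.5 shows that neither can be identified.

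**Binary text.** Full variability allows a binary text variable at most one parent. Weak Variability has no such limit.

**Proposition 5.1 (Binary Text).** *Let $\mathbb P(D_j=1\mid\mathbf z)=\operatorname{sigmoid}((A\mathbf z)_j+b_j)$, where $A_{ji}=0$ unless $i\in\mathrm{Pa}(j)$. Suppose that every set $I$ of at least two level-1 concepts satisfies*
$$|\mathrm{Ch}(I)|\ge|I|+\max_{i\in I}|\mathrm{Ch}(i)|.$$
*Then Condition iii holds on level 1 for almost every such $A$.*

For example, take $n\ge6$ concepts and one binary variable for each pair. For $|I|=s\ge2$,
$$|\mathrm{Ch}(I)|-(n-1)=\tfrac12(s-1)(2n-s-2)\ge2(s-1)\ge s.$$
Adding binary variables that depend on all $n$ concepts preserves the hypothesis.

**Sharpness of the parent count.** The threshold $c+2$ is exact for a pair of twins, and is within two of the best possible for every larger class.

**Proposition 5.2 (Twins with Fewer Parents).** *There are models with analytic, fully variable mechanisms in which a class of $c$ twins on level 1 is not identified, where (a) $c=2$ and each twin has three parents, or (b) $c\ge3$ is arbitrary and each twin has $c-1$ parents.*

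## 6 Conclusion

Twin roots are the only graphical obstruction that no choice of mechanisms can overcome. Nested sets of children cause no ambiguity, and other twins are identified when they respond richly enough to their parents.

**Limitations:** The results concern exact population laws, and we report no experiments. For $c\ge3$ twins, the optimal parent count lies in $\{c,c+1,c+2\}$, and we do not determine it. Proposition 3.1 leaves open what can be recovered from a single image that does not determine the upper levels.

# Appendix

## A Proofs

### A.1 Proof for Theorem 4.3

A set $T$ of concepts on one level is *upward closed* if $k\in T$ and $\mathrm{Ch}(k)\subseteq\mathrm{Ch}(a)$ imply $a\in T$. A map of $\mathbb R^c$ is *coordinatewise* if it permutes the coordinates and applies a diffeomorphism of $\mathbb R$ to each.

**Lemma A.1 (Edges and Triangular Form).** *Assume Conditions i–iii and fix a competitor. Suppose that $l=1$, or that $\hat n_{l-1}=n_{l-1}$ and level $l-1$ is identified. Then $\hat n_l=n_l$ and, after relabeling, $\widehat{\mathrm{Ch}}(i)=\mathrm{Ch}(i)$ on level $l$. For every upward closed $T$, there is a diffeomorphism $h_T$ of $\mathbb R^T$ with $\hat{\mathbf Z}_{l,T}=h_T(\mathbf Z_{l,T})$.*

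*Proof.* The map $h=\hat g_l^{-1}\circ g_l$ is a diffeomorphism of $\mathbb R^d$, where $d=d_l=\hat d_l$. Give the nuisance coordinates of both models empty sets of children, and regard $\ell_j$ as a function of $\mathbf y\in\mathbb R^d$.

Condition iii then holds for all $\mathbf v\in\mathbb R^d$ on a dense set of $\mathbf y$. Only the case of a nuisance index $i$ needs checking. There, equality means $R_{\mathbf y}(\mathbf v)=\emptyset$. Since every concept has a child, iii then shows that $\operatorname{supp}\mathbf v$ contains no concept, so $\mathrm{Ch}(\operatorname{supp}\mathbf v)=\emptyset$.

**Step 1: comparing mechanisms.** Computing the law of $Z_{l-1,j}$ given $\mathbf X_l$ in both models gives
$$
\kappa_j(u\mid\mathbf y)=\hat\kappa_j(\varphi_j(u)\mid h(\mathbf y))\,|\varphi_j'(u)|.
$$
For text variables, $\varphi_j$ is the identity and the last factor is absent. The equality holds almost surely, and hence everywhere by continuity and full support. So $\ell_j(\mathbf y;u,u')$ and $\hat\ell_j(h(\mathbf y);\varphi_j(u),\varphi_j(u'))$ differ by a term that does not depend on $\mathbf y$.

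Let $\mathbf b_a$ be column $a$ of $B(\mathbf y)=Dh(\mathbf y)^{-1}$. Differentiating along $\mathbf b_a$ amounts to differentiating in $\hat y_a$. Therefore
$$
R_{\mathbf y}(\mathbf b_a)\subseteq\widehat{\mathrm{Ch}}(a).\tag{4}
$$

**Step 2: counting edges.** Take $\mathbf y$ in the dense set. Since $\det B\ne0$, some permutation $\sigma$ has $B_{i,\sigma(i)}\ne0$ for all $i$. By (4) and iii,
$$
|\widehat{\mathrm{Ch}}(\sigma(i))|\ge|R_{\mathbf y}(\mathbf b_{\sigma(i)})|\ge|\mathrm{Ch}(i)|.
$$
The two ends sum to $\hat E_l$ and $E_l$, so (3) forces equality throughout. The equality clause of iii gives
$$
\widehat{\mathrm{Ch}}(\sigma(i))=R_{\mathbf y}(\mathbf b_{\sigma(i)})\subseteq\mathrm{Ch}(\operatorname{supp}\mathbf b_{\sigma(i)})=\mathrm{Ch}(i).
$$
The outer sets have equal size, so all four sets coincide. Thus $\sigma$ matches concepts with concepts and preserves their children. Moreover,
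$$
B_{ka}(\mathbf y)=0\quad\text{whenever}\quad\mathrm{Ch}(k)\not\subseteq\widehat{\mathrm{Ch}}(a).\tag{5}
$$
Statement (5) does not involve $\sigma$, so it extends to every $\mathbf y$ by continuity.

**Step 3: triangular form.** Relabel by one such $\sigma$. If $T$ is upward closed, (5) gives $B_{T,T^c}=0$ everywhere. The inverse matrix $Dh$ has the same zero block. Hence the $T$-coordinates of both $h$ and $h^{-1}$ depend only on the $T$-coordinates of their arguments. They define mutually inverse smooth maps of $\mathbb R^T$. ∎

**Lemma A.2 (Triangular Maps of Product Laws).** *Let $\mu,\hat\mu$ be product laws on $\mathbb R^c$, and let $\nu,\hat\nu$ be laws on $\mathbb R^m$, all with positive continuous densities.*

*(a) Suppose a diffeomorphism $(\mathbf z,\mathbf y)\mapsto(f(\mathbf z,\mathbf y),b(\mathbf y))$ of $\mathbb R^{c+m}$ sends $\mu\otimes\nu$ to $\hat\mu\otimes\hat\nu$, and $b$ is a diffeomorphism of $\mathbb R^m$. Then each $f(\cdot,\mathbf y)$ is a diffeomorphism sending $\mu$ to $\hat\mu$.*

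*(b) If $f$ is continuous and each $f(\cdot,\mathbf y)$ is a coordinatewise map sending $\mu$ to $\hat\mu$, then $f$ does not depend on $\mathbf y$.*

*Proof.* (a) Each $f(\cdot,\mathbf y)$ is bijective because the full map and $b$ are. Its Jacobian is invertible because the full Jacobian is block triangular. Taking marginals shows that $b$ sends $\nu$ to $\hat\nu$. Dividing the change-of-variables formula for the full map by the one for $b$ gives the formula for $f(\cdot,\mathbf y)$.

(b) A diffeomorphism of $\mathbb R$ is monotone. If it sends the distribution function $G$ to $\hat G$, it equals $\hat G^{-1}\circ G$ or $\hat G^{-1}\circ(1-G)$. So there are at most $2^cc!$ candidates for $f(\cdot,\mathbf y)$. The sets of $\mathbf y$ on which they occur form a finite partition of $\mathbb R^m$ into closed sets. By connectedness, only one is nonempty. ∎

In the next lemma, $w$ ranges over an arbitrary set with a reference element $0$. Let $\Lambda$ be the space of finite linear combinations of evaluations at values of $w$. Any linear functional on a finite-dimensional space of functions of $w$ is the restriction of an element of $\Lambda$, because the evaluations span the dual of that space.

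**Lemma A.3 (Twin Identification).** *Let $q_i(\cdot\mid w)$ and $\hat q_i(\cdot\mid w)$, $i\in[c]$, be smooth positive densities on $\mathbb R$. Suppose the $q_i$ are separated in the sense of (2). If a diffeomorphism $f$ of $\mathbb R^c$ sends $\bigotimes_iq_i(\cdot\mid w)$ to $\bigotimes_i\hat q_i(\cdot\mid w)$ for every $w$, then $f$ is coordinatewise.*

*Proof.* We use induction on $c$. The case $c=1$ is immediate.

Dividing the change-of-variables formulas at $w$ and at $0$ cancels the Jacobian:
$$
\sum_i\log\frac{q_i(z_i\mid w)}{q_i(z_i\mid0)}=\sum_a\log\frac{\hat q_a(f_a(\mathbf z)\mid w)}{\hat q_a(f_a(\mathbf z)\mid0)}.
$$
Applying $\lambda\in\Lambda$ gives an identity $F=\hat F\circ f$ in which $F$ and $\hat F$ are sums of smooth univariate functions. Their Hessians $H$ and $\hat H$ are diagonal, and
$$\partial_iF(\mathbf z)=\lambda(\gamma_i(z_i)),\qquad H_{ii}(\mathbf z)=\lambda(\gamma_i'(z_i)).$$

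**Step 1: one row of the Jacobian.** Fix $\mathbf z$ satisfying (2) with $t=c$. Put $M=Df(\mathbf z)$ and choose $a$ with $(M^{-1})_{ca}\ne0$.

Fix $s<c$. By (2), some $\lambda$ gives $\nabla F(\mathbf z)=0$, $H_{ss}=0$ and $H_{cc}=1$. Then $\nabla\hat F(f(\mathbf z))=0$, so the second derivatives of $f$ drop out of the chain rule and $H=M^\top\hat HM$. Entry $(i,a)$ of $HM^{-1}=M^\top\hat H$ reads
$$
H_{ii}\,(M^{-1})_{ia}=M_{ai}\,\hat H_{aa}.
$$
Taking $i=c$ shows that $\hat H_{aa}\ne0$. Taking $i=s$ then shows that $M_{as}=0$. The index $a$ was chosen before $s$, so $M_{as}=0$ for all $s<c$.

**Step 2: the same row everywhere.** The sets
$$A_a=\{\mathbf z:\partial_sf_a(\mathbf z)=0\text{ for all }s<c\},\qquad a\in[c],$$
are closed. They are disjoint because $Df$ is invertible. Their union is dense by Step 1, so it is all of $\mathbb R^c$. By connectedness, one of them equals $\mathbb R^c$.

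After permuting the outputs, $f_c(\mathbf z)=b(z_c)$. The function $b$ is onto and has nonzero derivative, so it is a diffeomorphism.

**Step 3: induction.** By Lemma A.2(a), for fixed $z_c$ the first $c-1$ outputs form a diffeomorphism that sends $\bigotimes_{i<c}q_i(\cdot\mid w)$ to $\bigotimes_{i<c}\hat q_i(\cdot\mid w)$ for every $w$. It is coordinatewise by induction. It does not depend on $z_c$ by Lemma A.2(b). ∎

*Proof of Theorem 4.3.* We prove the precise statement by induction on $l$. Level $l-1$ is either the text or is identified, so Lemma A.1 gives the claims about $\hat n_l$ and the edges.

Let $C$ be a separated class on level $l$. Let $S$ consist of the concepts whose sets of children strictly contain $\mathrm{Ch}(C)$. Both $S$ and $C\cup S$ are upward closed. By Lemma A.1,
$$
(\hat{\mathbf Z}_{l,C},\hat{\mathbf Z}_{l,S})=\big(f(\mathbf Z_{l,C},\mathbf Z_{l,S}),\,h_S(\mathbf Z_{l,S})\big),\tag{6}
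$$
where the full map and $h_S$ are diffeomorphisms.

If $l<L$, condition on $\mathbf Y_{l+1}=w$. This is the same as conditioning on $\hat{\mathbf Y}_{l+1}=\hat g_{l+1}^{-1}(g_{l+1}(w))$. If $l=L$, let $w$ take a single value. By (1) and Condition i, the level-$l$ concepts are conditionally independent in both models. Their conditional densities are their mechanisms, which we write as $q_i(\cdot\mid w)$ and $\hat q_i(\cdot\mid w)$.

The map (6) therefore sends one product law to the other for almost every $w$. Its change-of-variables identity extends to every $w$ by continuity and full support.

By Lemma A.2(a), each $f(\cdot,\mathbf z_S)$ sends $\bigotimes_{i\in C}q_i(\cdot\mid w)$ to $\bigotimes_{i\in C}\hat q_i(\cdot\mid w)$ for all $w$. It is coordinatewise by Lemma A.3, and it does not depend on $\mathbf z_S$ by Lemma A.2(b). So $C$ is identified. The relabeling within $C$ leaves the edges out of level $l$ unchanged. ∎

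### A.2 Proof for Proposition 4.4

**The order criterion.** Fix $t\ge2$, the values $z_1,\dots,z_{t-1}$, and $s<t$. Let $\Lambda_s\subseteq\Lambda$ be the annihilator of $\gamma_1(z_1),\dots,\gamma_{t-1}(z_{t-1}),\gamma_s'(z_s)$. It has codimension at most $t$.

Put $\beta_\lambda(u)=\lambda(\gamma_t(u))$. On every interval, the space $\{\beta_\lambda:\lambda\in\Lambda\}$ has dimension at least $t+2$. Hence $\mathcal B=\{\beta_\lambda:\lambda\in\Lambda_s\}$ has dimension at least two on every interval.

Let $O_s$ be the open set of points at which some pair in $\mathcal B$ has nonzero Wronskian. Suppose that $O_s$ misses an interval. Choose $\beta\in\mathcal B$ and a subinterval on which $\beta$ has no zero. There $(\tilde\beta/\beta)'=0$ for every $\tilde\beta\in\mathcal B$, so $\mathcal B$ has dimension one on that subinterval. This contradiction shows that $O_s$ is dense.

For $z_t\in O_s$, some $\lambda\in\Lambda_s$ has $\beta_\lambda(z_t)=0$ and $\beta_\lambda'(z_t)=1$. This proves (2) for that $s$. The finite intersection $\bigcap_{s<t}O_s$ is dense, and $z_1,\dots,z_{t-1}$ were arbitrary. So (2) holds on a dense subset of $\mathbb R^t$.

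**Analytic mechanisms.** By the identity theorem, the span of the functions $u\mapsto\gamma_i(u)(\mathbf w)$ has the same dimension $r$ on every interval as on $\mathbb R$. If $r$ is finite, write $\gamma_i(u)(\mathbf w)=\sum_{k=1}^r\eta_k(\mathbf w)\psi_k'(u)$. Integrating in $u$ gives
$$
\ell_i(\mathbf w;u,u')-\ell_i(\mathbf 0;u,u')=\sum_{k=1}^r\eta_k(\mathbf w)\big(\psi_k(u)-\psi_k(u')\big).
$$
These smooth functions of $\mathbf w$ span at most $r$ dimensions, and so do their gradients at any point. Full variability forces $r\ge|\mathrm{Pa}(i)|$. ∎

### A.3 Proof for Theorem 4.5

**Lemma A.4 (Local Mixing).** *Let $\rho$ be a smooth positive density on $\mathbb R^c$. Let $F_1,\dots,F_r$ be smooth on a nonempty open set $O$, with $0\le r\le c-2$. Then some diffeomorphism $\Phi\ne\mathrm{id}$ equals the identity outside a compact subset of $O$ and preserves $\rho$ and each $F_k$. A coordinate $\Phi_a\not\equiv z_a$ is not a function of any single input coordinate. If $c=2$, we can arrange that both coordinates change.*

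*Proof.* Work near a point where the Jacobian of $(F_1,\dots,F_r)$ has its largest rank. The constant rank theorem gives local coordinates $\xi$ in which every $F_k$ depends only on $\xi_3,\dots,\xi_c$. If $r=0$, take $\xi=\mathbf z$.

Let $\tilde\rho$ be the density in these coordinates. Choose a smooth $\chi$, compactly supported in the chart, such that $\partial_1\chi$ and $\partial_2\chi$ are both nonzero at some point. The field
$$V=\tilde\rho^{-1}(\partial_2\chi,-\partial_1\chi,0,\dots,0)$$
has $\operatorname{div}(\tilde\rho V)=0$ and annihilates every $F_k$. Its flow for a small positive time is the required $\Phi$, and it changes both $\xi_1$ and $\xi_2$.

Suppose that $\Phi_a$ depends only on $z_b$. If $b\ne a$, letting $z_a\to\infty$ contradicts $\Phi_a=z_a$ outside a compact set. If $b=a$, sending another coordinate to infinity shows that $\Phi_a\equiv z_a$. ∎

**Lemma A.5 (Recoding Twins).** *Assume Conditions i–ii, and let $T$ lie within one twin class on level $l$. Suppose that a diffeomorphism $\Phi$ of $\mathbb R^T$ sends $\bigotimes_{i\in T}\kappa_i(\cdot\mid\mathbf w)$ to $\bigotimes_{i\in T}\hat\kappa_i(\cdot\mid\mathbf w)$ for every $\mathbf w$, where each $\hat\kappa_i$ is smooth and positive and has the same parents as $\kappa_i$. Then replacing $\mathbf Z_{l,T}$ by $\Phi(\mathbf Z_{l,T})$ gives a competitor with the same graph.*

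*Proof.* Use the mechanisms $\hat\kappa_i$ on $T$, and compose $g_l$ and the mechanisms of the children with $\Phi^{-1}$. A child of one member of $T$ is a child of all of them, so no edge is added. Factorization (1) and Conditions i–ii persist, and the observations are unchanged. ∎

*Proof of Theorem 4.5.* We first build two fully variable models on any graph. Take $\mathbf X_l=\mathbf Z_l$ and standard Gaussian roots. A text variable with parents $z_1,\dots,z_p$ takes the values $0,\dots,p$ with probabilities proportional to $1,e^{z_1},\dots,e^{z_p}$. This mechanism is fully variable.

For a concept on level $l$ with $p\ge1$ parents, set $r=\max(p,n_l+2)$ and
$$
\kappa(u\mid\mathbf z)\propto\exp\big(-u^2+\eta(\mathbf z)\cdot\psi(u)\big),\qquad
\eta(\mathbf z)=(z_1,\dots,z_p,z_1^2,\dots,z_1^{r-p+1})\in\mathbb R^r.
$$
The two models differ in $\psi$:

- In **Model I**, the $\psi_k$ are nonzero bump functions with disjoint supports in $(1,\infty)$.
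- In **Model II**, $\psi_k(u)=\sin(ku)$.

In both, the differences $\psi(u)-\psi(u')$ span $\mathbb R^r$ and $D\eta$ has rank $p$. Since $\nabla\ell=D\eta^\top(\psi(u)-\psi(u'))$, the mechanisms are fully variable. So Conditions i–iii hold.

(a) If there are no twins, Theorem 4.3 applies to every model. Otherwise, take two twins in Model I. On $O=(-1,0)^2$, their joint conditional density at any $\mathbf w$ is a constant multiple of the density $\rho$ at $\mathbf w=\mathbf 0$. The map of Lemma A.4, with no functions $F_k$, therefore preserves all of these densities. Lemma A.5 gives a competitor that identifies neither twin.

(b) If two roots are twins, apply the same two lemmas to their joint density in any model. Again neither twin is identified.

Otherwise, take Model II. The values of $\eta$ span $\mathbb R^r$, we have $\eta(\mathbf 0)=\mathbf 0$, and the functions $\cos(ku)$ are linearly independent on every interval. So each non-root on level $l$ has order $r\ge n_l+2$. Number each class with its root first, if it has one. Proposition 4.4 shows that every class is separated, and Theorem 4.3 applies. ∎

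### A.4 Proof for Corollary 4.6

The first claim is Lemma A.3 applied to $f=\hat g^{-1}\circ g$.

For Gaussian sources and $K=n+3$, we have $\gamma_i(u)=\mathbf a_i+u\mathbf b_i\in\mathbb R^{n+2}$, where
$$
a_{ie}=\mu_{ie}/\sigma_{ie}^2-\mu_{i0}/\sigma_{i0}^2,\qquad b_{ie}=\sigma_{i0}^{-2}-\sigma_{ie}^{-2},\qquad e=1,\dots,n+2.
$$
For fixed parameters at $e=0$, these entries are smooth coordinates for the remaining parameters. So for almost every choice, any $n+2$ of the $2n$ vectors $\mathbf a_i,\mathbf b_i$ are linearly independent.

For $s<t$, the vectors $\gamma_1(z_1),\dots,\gamma_t(z_t),\gamma_s'(z_s),\gamma_t'(z_t)$ are then independent at $\mathbf z=\mathbf 0$. Their minors are polynomials in $\mathbf z$, so they are independent on a dense open set. Intersecting over $s$ gives (2).

If $K\le n-1$, apply Lemma A.4 with $\rho=p(\cdot\mid0)$ and $F_e=\log[p(\cdot\mid e)/p(\cdot\mid0)]$ for $1\le e\le K-1$. The resulting $\Phi$ preserves every $p(\cdot\mid e)$ and is not coordinatewise. The mixing function $g\circ\Phi^{-1}$ gives the same observed law. ∎

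### A.5 Proof for Proposition 3.1

(a) The Markov property gives $\mathbf Z_1\perp\mathbf X\mid\mathbf Z_2$. Since $\mathbf Z_1$ is a function of $\mathbf X$, it is conditionally independent of itself given $\mathbf Z_2$. So it is almost surely a measurable function of $\mathbf Z_2$. The graph of that function is Lebesgue null, by Fubini's theorem.

(b) Apply Lemma A.4 to the joint density of $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_L)$. Take the $F_k$ to be all coordinates except two on level 2. The resulting $\Phi$ fixes $\mathbf Z_1$ and preserves the law of $\mathbf Z$. Since $\mathbf D$ depends only on $\mathbf Z_1$, it also preserves the law of $(\mathbf D,\mathbf Z)$.

Set $\hat{\mathbf Z}=\Phi(\mathbf Z)$ and $\hat g(\mathbf z,\boldsymbol\epsilon)=g(\Phi^{-1}(\mathbf z),\boldsymbol\epsilon)$. The observations are unchanged. By Lemma A.4, some coordinate of $\hat{\mathbf Z}_2$ is not a function of any single true concept. ∎

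### A.6 Proofs for Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* Here $R_{\mathbf z}(\mathbf v)=\operatorname{supp}(A\mathbf v)$. Let $N$ be the number of free entries of $A$. Fix $I$ with $|I|=s\ge1$, and fix $T\subseteq\mathrm{Ch}(I)$ with $|T|=s$.

Suppose that $(A\mathbf v)_T=0$ for some $\mathbf v$ with support $I$. Scale a fixed coordinate of $\mathbf v$ to 1. In each row $j\in T$, solve for one fixed entry $A_{ji}$ with $i\in I\cap\mathrm{Pa}(j)$. This places $A$ in a smooth image of an open set of dimension $(N-s)+(s-1)<N$, which is null.

Outside finitely many such null sets, every $\mathbf v$ with support $I$ satisfies
$$|R_{\mathbf z}(\mathbf v)|\ge|\mathrm{Ch}(I)|-|I|+1.$$
For $|I|=1$, this is Condition iii. For $|I|\ge2$, the right side exceeds $\max_{i\in I}|\mathrm{Ch}(i)|$, so iii holds with strict inequality. ∎

*Proof of Proposition 5.2.* Take $L=2$, with the twins on level 1 and their common parents $\mathbf w$ as Gaussian roots. Use one text variable, with the mechanism from Section A.3. By Lemma A.5, it suffices to find a suitable map that is not coordinatewise. The mechanisms below are analytic. They are fully variable because their statistics are affinely independent and their natural parameters have invertible Jacobian in $\mathbf w$.

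(a) We use the map of Croydon and Sasada (2020) in logarithmic coordinates. Put $\alpha=e^{w_2}$ and $\beta=e^{w_3}$, and let
$$
\kappa_1(u\mid\mathbf w)\propto\exp(w_1u-\alpha e^{u}-\beta e^{-u}),\qquad
\kappa_2(u\mid\mathbf w)\propto\exp(w_1u-2\beta e^{u}-\alpha e^{-u}).
$$
Define
$$
\delta=\log\frac{1+2e^{z_1+z_2}}{1+e^{z_1+z_2}},\qquad(\hat z_1,\hat z_2)=(z_1-\delta,\ z_2+\delta).
$$
This shear preserves $z_1+z_2$, has Jacobian determinant 1, and is not coordinatewise. Direct substitution gives
$$
2e^{\hat z_1}+e^{-\hat z_2}=e^{z_1}+e^{-z_2},\qquad e^{-\hat z_1}+e^{\hat z_2}=e^{-z_1}+2e^{z_2}.
$$
So the transformed density is proportional to
$$
\exp(w_1\hat z_1-2\alpha e^{\hat z_1}-\beta e^{-\hat z_1})\cdot\exp(w_1\hat z_2-\beta e^{\hat z_2}-\alpha e^{-\hat z_2}),
$$
which is again a product with the same parents.

(b) Give every twin the mechanism $\kappa(u\mid\mathbf w)\propto\exp(-u^{2c}+\sum_{k=1}^{c-1}w_ku^k)$. Let $\rho$ be the joint density at $\mathbf w=\mathbf 0$, and put $P_k=\sum_iz_i^k$.

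Define a vector field $N$ by $N\cdot\mathbf v=\det(\nabla P_1,\dots,\nabla P_{c-1},\mathbf v)$. It annihilates $P_1,\dots,P_{c-1}$. It is divergence free because $dP_1\wedge\dots\wedge dP_{c-1}$ is closed. By Vandermonde's determinant, it is nonzero wherever the $z_i$ are distinct.

The flow $\Phi_\tau$ of $N/\rho$ conserves $P_2=\|\mathbf z\|^2$, so it exists for all $\tau$. It preserves $\rho$ and $P_1,\dots,P_{c-1}$, and hence every conditional law of the twins. If every $\Phi_\tau$ were coordinatewise, Lemma A.2(b) would make $\Phi_\tau$ independent of $\tau$. This contradicts $N\not\equiv0$. ∎
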